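# The Price of a Fixed Vote in Online Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an online boosting algorithm has to learn its voting weights. Chen, Lin & Lu (2012) assume that a weak learner has advantage $\gamma$ whenever the weights of its examples sum to at least $W$. They reach error rate $\delta$ after about $W/\delta$ examples, using memoryless example weights and a learned vote. We determine what memoryless weights can achieve when the vote is fixed in advance. With $\Gamma=\gamma\ln(1/\gamma)$, the optimal number of mistakes on $T$ examples is
$$\Theta\left(\min\left\{T,\ W^{3/4}(T/\Gamma)^{1/4},\ W/\sqrt{\Gamma}\right\}\right).$$
The lower bound holds for all voting weights and any number of weak learners. The upper bound uses a new weighting scheme and improves polynomially on the guarantee that Online BBM gives under this assumption. We also show that the loss is due to the linearity of the vote. A memoryless algorithm whose votes stop early makes at most $\delta T+256W$ mistakes with $O(\gamma^{-2}\ln(1/\delta))$ weak learners.

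## 1. Introduction

A boosting algorithm consists of a rule for weighting examples and a rule for combining weak hypotheses. In batch learning, the second rule can be an unweighted majority vote. This remains true when the weak learner is reliable only on smooth distributions, because the booster can inspect the total weight and then stop (Servedio, 2003) or renormalize (Barak et al., 2009).

Online boosting, which goes back to Oza & Russell (2001), must weight each example before the total is known. Chen, Lin & Lu (2012) formulated a weak learning assumption for this setting: a learner has an advantage $\gamma$ provided that its total weight reaches a threshold $W$ of order $1/\gamma^2$. Their algorithm, OSBoost, uses $O(1/(\delta\gamma^2))$ learners and about $W/\delta$ examples. They observed that learners below the threshold may spoil the vote, so they learned the voting weights online. Yet the uniform vote did about as well in their experiments. This suggests that better example weights might make the second stage unnecessary.

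Later work appears to support that suggestion. Online BBM (Beygelzimer et al., 2015) takes a uniform vote of $O(\gamma^{-2}\ln(1/\delta))$ learners and is nearly optimal for weak learners with bounded excess loss. However, a learner below the threshold can have excess loss of order $W$. Under the threshold assumption, the analysis of Online BBM therefore needs about $W/(\delta\gamma)$ examples, while the known lower-bound construction gives only $\Omega(W/\delta)$. Noarov & Roth (2026) dispense with the vote, but they use a stronger weak learner and keep state across examples. Weighted majority votes are known to be suboptimal in a different sense, namely in the number of rounds needed for base classes of small VC dimension (Alon et al., 2021). Our lower bound allows unlimited learners.

We first show that the second stage cannot be removed. Consider any booster with a fixed weighted vote that, like OSBoost and Online BBM, computes each weight from the earlier learners' results on the current example. It needs $\Omega(KW/\delta)$ examples, where
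$$K=\min\left\{\Gamma^{-1/2},\ (\delta\Gamma)^{-1/3}\right\},\qquad \Gamma=\gamma\ln(1/\gamma). \tag{1}$$
For $W=\Theta(\gamma^{-2})$, and ignoring logarithms, the dependence on $\gamma$ rises from $\gamma^{-2}$ to $\gamma^{-7/3}$ for constant $\delta$, and to $\gamma^{-5/2}$ for small $\delta$.

We then give two algorithms, each with $O(\gamma^{-2}\ln(1/\delta))$ learners. The first uses a uniform vote and matches the lower bound, including its logarithm. The second uses a fixed nonlinear rule and needs only $O(W/\delta)$ examples.

## 2. Fixed versus Learned Votes

A stream $(x_1,y_1),\dots,(x_T,y_T)$ is labeled in $\{-1,1\}$ by a target concept. In round $t$, each learner $i\in[N]$ holds a hypothesis $h_t^{(i)}$ with values in $[-1,1]$. The booster predicts, sees $y_t$, and passes the example to learner $i$ with a weight $w_t^{(i)}\in[0,1]$. We write $m_t^{(i)}=y_th_t^{(i)}(x_t)$ for the learner's *margin*, and $|w^{(i)}|=\sum_t w_t^{(i)}$. The following is the assumption of Chen et al. (2012), with $\gamma$ in place of their $2\gamma$ and $W$ in place of their $c/\gamma^2$.

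**Assumption 1.** *For each weak learner and each sequence of examples and weights, $|w|\ge W$ implies $\sum_t w_tm_t\ge\gamma|w|$.*

Throughout, $\gamma$ is below a sufficiently small absolute constant, and $W\ge1/\gamma^2$. A learner is *warm* if its total weight over the whole stream is at least $W$, and *cold* otherwise. Thus
$$\sum_t w_t^{(i)}\left(\gamma-m_t^{(i)}\right)\le\begin{cases}0&\text{if $i$ is warm,}\\ 2W&\text{if $i$ is cold.}\end{cases} \tag{2}$$

We call the weights *memoryless* if
$$w_t^{(i)}=\omega_i\left(m_t^{(1)},\dots,m_t^{(i-1)}\right)$$
for some functions $\omega_i$, which need not be monotone, continuous or efficiently computable. A *fixed-vote booster* has memoryless weights and predicts $\operatorname{sign}(\sum_i\alpha_ih_t^{(i)}(x_t))$ for fixed real numbers $\alpha_i$. Ties count as mistakes. The choices of $N$, $\omega$ and $\alpha$ may depend on $\gamma$, $W$ and $T$.

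This class contains the uniform version of OSBoost and the potential-based algorithms of Beygelzimer et al. (2015), run with importance weights. As in those algorithms, a learner's weight does not depend on its own margin. Without this convention the problem degenerates, since mistake-driven updates (Littlestone, 1988) would make a single deterministic learner strong.

Let $M^*(T)$ be the least worst-case number of mistakes of a fixed-vote booster. The worst case is over streams of length $T$ and learners satisfying Assumption 1. The $N$ learners may differ, or equivalently, may be copies of one algorithm in different initial states.

## 3. Hard Weak Learners

Suppose that a short block of cold learners votes wrongly on an example. If the later learners receive little weight on it, they need not repair the damage. If they receive much weight, they can bank advantage by being right on it. They can then spend that advantage by being slightly wrong on many other examples. We show that no weighting scheme avoids both outcomes.

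Fix a booster. Learners with $\alpha_i<0$ will always answer correctly, which only lowers the vote. We may therefore absorb them into the functions $\omega_i$ and assume that $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Call $\sum_i\alpha_im_t^{(i)}$ the *vote* on example $t$.

### 3.1. Scripts and Batches

A *script* is a table of margins $m_t^{(i)}\in\{-1,1\}$ for an initial part of the stream. It determines the weights. In a script, learner $i$ is

- *frugal* if its wrong answers have total weight at most $W/4$;
- *solvent* if $\sum_{t\le u}w_t^{(i)}(m_t^{(i)}-2\gamma)\ge-\gamma W/2$ for every $u$.

**Lemma 1.** *If every learner is frugal or solvent, then the script is produced by deterministic binary-valued learners that satisfy Assumption 1 on all sequences.*

*Proof.* Fix a target concept and distinct points $x_1,x_2,\dots$. Learner $i$ knows the target. While its past input agrees with the script, its hypothesis has the scripted margin at the next scripted point and is correct elsewhere. After a disagreement, or after the script ends, it is always correct.

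On any input, its run consists of a prefix of the script, at most one further round, and then correct answers. Let $|w|\ge W$. A frugal learner has $\sum_tw_tm_t\ge|w|-W/2-2\ge\gamma|w|$. A solvent learner has $\sum_tw_tm_t\ge2\gamma|w|-\gamma W/2-2\ge\gamma|w|$. ∎

We will prescribe real-valued margins and round them by the pivotal method (Deville & Tillé, 1998).

**Lemma 2.** *For $w\in[0,1]^n$ and $\mu\in[-1,1]^n$, there is a random $m\in\{-1,1\}^n$ with mean $\mu$ such that, always, $|\sum_{t\le u}w_t(m_t-\mu_t)|\le2$ for all $u$.*

*Proof.* Start at $\mu$, and round the coordinates of weight zero without bias. Call a coordinate open if it is not $\pm1$. While at least two are open, take the first two. Move them along the line that preserves their weighted sum to one of its two endpoints in $[-1,1]^2$, chosen so that the expected move is zero. This closes at least one of them. Round any last open coordinate without bias.

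The weighted sum of the first $u$ coordinates cannot change until at most one of them is open. Afterwards it changes only through that coordinate, and hence by at most 2. ∎

Let $n=\lfloor W/16\rfloor$. A *policy* prescribes, for each learner, a mean $\mu\in[-1,1]$ as a function of that learner's weight on the example. Its *batch* is a script of $n$ examples, built one learner at a time. The margins of learners $1,\dots,i-1$ determine the weights $w_t^{(i)}$, and hence the means $\mu_t^{(i)}$. We round these means by Lemma 2.

Put $\xi_t^{(i)}=\sum_{j\le i}\alpha_j(m_t^{(j)}-\mu_t^{(j)})$. Rounding for learner $i$ increases $\sum_t\xi_t^2$ by at most $n\alpha_i^2$ in expectation. We take the lexicographically first possible outcome with at most this increase. Two policies that agree on the first $i$ learners then have batches that agree on those learners. Moreover, $\sum_t(\xi_t^{(N)})^2\le n\|\alpha\|_2^2$, so $|\xi_t^{(N)}|\le4\|\alpha\|_2$ for all but $1/16$ of the batch. Means equal to $\pm1$ are never changed by the rounding.

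Since the weights are memoryless, concatenating or repeating batches does not change their weights.

### 3.2. The Construction

**Lemma 3.** *Let $1\le R\le k$ be integers with $k^3\Gamma\le10^{-6}R$, and let $T\ge(R+1)kn$. Every fixed-vote booster can be forced to make at least $kn/16$ mistakes.*

*Proof.* Note that $k^2\le10^{-6}/\Gamma$. Every script below has at most $(R+1)k\le2k^2$ batches. Rounding thus changes any weighted partial sum by at most $4k^2\le\gamma W/2$. Call a partial sum of $w_t^{(i)}(\mu_t^{(i)}-2\gamma)$ the *credit* of learner $i$. A learner whose credit never becomes negative is solvent.

**Case 1: $\|\alpha\|_2\ge256\gamma$.** We use noisy votes, as in Freund (1995). Take the policy with mean $2\gamma$ everywhere, and in this case only, keep the rounding random. The margins of any one example are then independent signs with mean $2\gamma$. They can be coupled so that $m^{(i)}\le\epsilon_i+2b_i$, where the $\epsilon_i$ are independent uniform signs and the $b_i$ are Bernoulli with mean $2\gamma$.

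The sum $X=\sum_i\alpha_i\epsilon_i$ is symmetric and satisfies $\mathbb EX^4\le3\|\alpha\|_2^4$. The Paley–Zygmund inequality gives $\Pr[X\le-\|\alpha\|_2/2]\ge3/32$. Markov's inequality gives $\Pr[2\sum_i\alpha_ib_i\ge\|\alpha\|_2/2]\le1/32$. Some outcome therefore has at least $n/16$ negative votes. Repeat it $k$ times. All credits are zero, so Lemma 1 applies.

From now on, assume $\|\alpha\|_2<256\gamma$ and put $\beta=1026\gamma$. For all but $1/16$ of any batch,
$$\text{vote}<\beta+\sum_i\alpha_i\left(\mu_t^{(i)}-2\gamma\right). \tag{3}$$
The *safe policy* prescribes mean $1$ if the weight exceeds $1/k$, and mean $2\gamma$ otherwise. Let $\sigma_i$ be the fraction of its batch on which learner $i$ has mean 1, and let $\sigma=\sum_i\alpha_i\sigma_i$.

**Case 2: $\sigma\ge2\beta k/R$.** Play $Rk$ copies of the safe batch. The credit of learner $i$ never decreases, and it reaches at least $Rn\sigma_i/2$. Then play $k$ copies of the batch with constant means $2\gamma-R\sigma_i/(2k)$. These cost learner $i$ at most $Rn\sigma_i/2$, so every learner is solvent. By (3), at least $15/16$ of the last $kn$ votes are below $\beta-R\sigma/(2k)\le0$.

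In the remaining cases, $\sigma<2\beta k/R$. Let $\lambda=\sum_{j=1}^k1/j\le\ln(1/\gamma)$. The hypothesis of the lemma gives
$$\beta':=\beta+16\sigma\le\frac{33\beta k}{R}\le\frac1{16k^2\lambda}. \tag{4}$$
By Markov's inequality, on all but $1/16$ of the safe batch the learners with mean 1 have total $\alpha$-mass at most $16\sigma$.

Each $\alpha_i$ is below $256\gamma\le1/(2k)$. We can therefore split the learners into $k$ consecutive blocks, each of $\alpha$-mass at least $1/(2k)$. For $b\in[k]$, let $B_b$ be the batch of the following policy.

- Before block $b$, follow the safe policy.
- In block $b$, use mean $-1$.
- In block $l>b$, use mean $1$ if the weight exceeds $1/((l-b)\lambda)$, and mean $2\gamma$ otherwise.

Over all of $B_1,\dots,B_k$, the wrong answers of a learner in block $l$ have total weight at most
$$\sum_{b<l}\frac{n}{(l-b)\lambda}+n+\sum_{b>l}\frac nk\le3n. \tag{5}$$
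For $l>b$ and $i$ in block $l$, let $f_{b,i}$ be the fraction of $B_b$ on which learner $i$ has mean 1. Put $e(b,l)=\sum_{i\in\text{block }l}\alpha_if_{b,i}$.

**Case 3: $\sum_{l>b}e(b,l)\le1/(4k)$ for at least $k/2$ values of $b$.** Play $B_1,\dots,B_k$. All learners are frugal by (5). Fix one such $b$, and let $E_t$ be the $\alpha$-mass of the learners after block $b$ that have mean 1 on example $t$. By (3) and (4), all but $1/8$ of $B_b$ have a vote below
$$\beta'-\frac1{2k}+E_t\le E_t-\frac7{16k}.$$
By Markov's inequality, at most $4/7$ of $B_b$ have $E_t>7/(16k)$. Hence at least a quarter of $B_b$ are mistakes, which gives at least $kn/8$ mistakes in total.

**Case 4: otherwise.** Now $\sum_{b<l}e(b,l)>1/8$. For $j\in[k]$, define
$$G_j=\sum_{b\le j<l}\frac{e(b,l)}{(l-b)\lambda}.$$
A pair $b<l$ occurs for exactly $l-b$ values of $j$. Thus $\sum_jG_j>1/(8\lambda)$, and we can fix $j$ with $G_j>1/(8k\lambda)$. For a learner $i$ in a block $l>j$, put
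$$c_i=\sum_{b\le j}\frac{f_{b,i}}{(l-b)\lambda}\in[0,1],$$
so that $\sum_i\alpha_ic_i=G_j$.

Play $B_1,\dots,B_j$. Then play $k$ copies of the batch that follows the safe policy through block $j$ and has means $2\gamma-c_i/(2k)$ afterwards.

A learner after block $j$ first gains credit at least $nc_i/2$ without losing any, and then spends at most $nc_i/2$. It is solvent. A learner in the first $j$ blocks has wrong answers of weight at most $3n+n\le W/4$, so it is frugal. By (3) and (4), at least $7/8$ of the last $kn$ votes are below $\beta'-G_j/(2k)<0$. ∎

**Theorem 1.** *Even against deterministic binary-valued weak learners,*
$$M^*(T)=\Omega\left(\min\left\{T,\ W^{3/4}(T/\Gamma)^{1/4},\ W/\sqrt\Gamma\right\}\right).$$

*Proof.* Let $u=T/W$ and $k^*=\min\{u,(u/\Gamma)^{1/4},\Gamma^{-1/2}\}$. We need $\Omega(Wk^*)$ mistakes. Put $k=\lfloor k^*/1000\rfloor$.

If $k=0$, let all learners be wrong on the first $\min\{T,\lfloor W/4\rfloor\}$ examples. They are frugal, and this gives enough mistakes. Otherwise, take $R=\min\{k,\lfloor u/k\rfloor\}\ge1$. We have $k^3\Gamma\le10^{-6}k$ and $k^3\Gamma\le10^{-12}u/k$, so $k^3\Gamma\le10^{-6}R$. Also $(R+1)kn\le2un\le T$. Lemma 3 completes the proof. ∎

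## 4. Our Online Boosting Algorithms

Both algorithms use the truncated exponential weights of MadaBoost (Domingo & Watanabe, 2000) and SmoothBoost (Servedio, 2003). For $0<g\le1/2$, let
$$\phi_g(z)=\min\{1,e^{-gz/4}\},\qquad\Phi_g(z)=\int_z^\infty\phi_g(v)\,dv.$$
Thus $\Phi_g(z)=4\phi_g(z)/g$ for $z\ge0$, and $\Phi_g(z)=4/g-z$ for $z\le0$. We need the following standard estimate.

**Lemma 4.** *For $m\in[-1,1]$, we have $\Phi_g(z+m-g/2)\le\Phi_g(z)+\phi_g(z)(g-m)$.*

*Proof.* Let $\Delta=m-g/2$, so that $\Delta^2\le2$. For $|v|\le|\Delta|$,
$$|\phi_g(z+v)-\phi_g(z)|\le\phi_g(z)(e^{g|v|/4}-1)\le\phi_g(z)g|v|/2.$$
Integrating gives $\Phi_g(z+\Delta)\le\Phi_g(z)-\phi_g(z)\Delta+\phi_g(z)g\Delta^2/4$, which implies the claim. ∎

### 4.1. An Optimal Fixed Vote

The construction of Section 3 suggests two changes to OSBoost. First, when an example falls far behind, we forgive its deficit by a *reset*. This limits the advantage that can be banked on it, and resembles the way boost-by-majority gives up on examples (Freund, 1995). Second, we keep the example's weight from decaying too quickly after a reset. Many resets then make the later learners warm.

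The second change is implemented with *coupons*. A coupon has a price and a size. It keeps the weight at or above its price, and its size limits how long it can do so.

Fix $\delta\in(0,1/2]$, take $K$ from (1), and write $\phi=\phi_\gamma$ and $\Phi=\Phi_\gamma$. Let $L=\lfloor\frac18\log_2(1/\gamma)\rfloor$. Let $N$ be the least multiple of $2^L$ that is at least $16\gamma^{-2}\ln(1/\delta)$. Set
$$D=\frac N{KL},\qquad s=\delta\gamma KN,\qquad\kappa=\frac{4D}L,\qquad p_a=\frac{2^a}{KL},\quad\ell_a=\frac N{2^a}\quad(a\in[L]).$$
For small $\gamma$, we have $2^L\le\gamma^{-1/8}$ and $\gamma^{-1/4}\le K\le\Gamma^{-1/2}$. Consequently, every $p_a$ is below 1, and
$$\frac4\gamma\le D,\quad s\le D,\quad p_a\ell_a=D,\quad\sum_ap_a\kappa\le\frac D4,\quad2^L\le K,\quad2^L\gamma KL\le1. \tag{6}$$

**Algorithm 1** Online Boosting with Resets

> On each example $x_t$, predict $\operatorname{sign}(\sum_ih_t^{(i)}(x_t))$ and receive $y_t$.
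>
> Set $z=4\ln(1/\delta)/\gamma$. Start with only an *initial coupon*, of price $1/K$ and size $s$. Call Redeem.
>
> For steps $i=1,\dots,N$:
>
> 1. Pass the example to learner $i$ with weight $\phi(z)$.
> 2. Set $z\leftarrow z+m_t^{(i)}-\gamma/2$.
> 3. For each $a$, discard any coupon of scale $a$ issued at step $i-\ell_a$.
> 4. If $z\le-D$, *reset*: add $D$ to $z$, and for each $a\in[L]$ issue a coupon of scale $a$, with price $p_a$ and size $\kappa$.
> 5. Call Redeem.
>
> **Redeem:** While some coupon has price $p>\phi(z)$, lower $z$ and that coupon's size by equal amounts, until $\phi(z)=p$ or the size is zero. A coupon of size zero is *used up* and discarded.

This is a fixed-vote booster. After every step, $z>-D$, and $\phi(z)$ is at least the price of every coupon held.

The *value* of a coupon is its price times its size. The potential of an example is $\Phi(z)$ plus the values of its coupons. Let $\Psi_i$ be the sum of these potentials after step $i$, over all $T$ examples, and let $P=\max_{0\le i\le N}\Psi_i$.

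Redeeming a coupon of price $p$ does not raise the potential, because $\phi\le p$ throughout the move. In particular, $\Psi_0\le(4\delta/\gamma+s/K)T\le2\delta\gamma NT$. A reset lowers $\Phi$ by $D$ and issues value at most $D/4$. By Lemma 4 and (2),
$$\Psi_i\le\Psi_{i-1}+2W\cdot\mathbf 1[i\text{ is cold}]-\frac D2\cdot\#\{\text{resets at step }i\}.$$
Hence, in any interval of steps containing $c$ cold learners,
$$\#\{\text{resets}\}\le\frac{2(P+2Wc)}{D}. \tag{7}$$

**Lemma 5.** $P\le2\delta\gamma NT+40DW$.

*Proof.* The total potential rises only at cold learners. Let $i$ be cold, and consider the state just before step $i$. Each example has $\Phi(z)\le2D\phi(z)$. Its initial coupon, if still held, has value at most $s/K\le D\phi(z)$. These contributions total at most $3DW$.

Every coupon of scale $a$ was issued in the preceding $\ell_a$ steps. By (6) and (7), the coupons issued at resets have total value at most
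$$\sum_ap_a\kappa\,\frac{2(P+2W\ell_a)}D\le\frac P2+16DW.$$
So $\Psi_i\le19DW+2W+P/2\le20DW+P/2$. It follows that $P\le\max\{\Psi_0,40DW\}$. ∎

Consider an example with $r$ resets, on which Redeem lowers $z$ by $U$ in total. The starting value of $z$ is at most $\gamma N/4$. If the example is a mistake, then $\sum_im_t^{(i)}\le0$, so the final value satisfies
$$z\le-\gamma N/4+rD-U. \tag{8}$$

**Lemma 6.** *There are $O(\delta T+KW)$ mistakes without a reset.*

*Proof.* By (8), each has final potential at least $\gamma N/4+U$. If no learner is cold, then $\Psi_N\le\Psi_0$, and there are at most $8\delta T$ such mistakes.

Otherwise, fix a cold learner. An example that never uses up its initial coupon gives this learner weight at least $1/K$. There are at most $KW$ such examples. The remaining mistakes have $U\ge s$, so their number is at most
$$\frac P{\gamma N/4+s}\le8\delta T+\frac{160W}{\gamma LK\max\{1,\delta K\}}.$$
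By (1), $\Gamma K^2\max\{1,\delta K\}\ge1$. Since $\gamma L=\Theta(\Gamma)$, the last term is $O(KW)$. ∎

**Lemma 7.** *There are $O(\delta T+KW)$ mistakes with a reset.*

*Proof.* Let $M$ be their number. For each of them, (8) and $z>-D$ give $U\le2rD$. Thus at most $2rD/\kappa=rL/2$ of its reset coupons are used up. We can therefore *mark* one of its resets for which at least $L/2$ coupons are never used up.

Let $q=\lfloor2(P+2W)/D\rfloor+1$. By (7), every single step has fewer than $q$ resets, and every interval with at least $q$ resets contains a cold learner. By Lemma 5, $q=O(W+\delta\gamma KLT)$. If $M<48\cdot2^Lq$, then (6) proves the lemma, so assume otherwise.

Sort the marked resets by step, and form $\lfloor M/q\rfloor$ groups of $q$ consecutive resets. For each group, choose as its *checkpoint* a cold learner between its first and last steps, inclusive. Counted with multiplicity, the checkpoints have total weight at most $MW/q$. We now bound this total from below.

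For each scale $a$, divide the steps into $2^a$ cells of length $\ell_a$, and put $d_a=M/2^{a+3}\ge6q$. A marked reset is *crowded at scale $a$* if at least $d_a$ of its successors in the sorted order lie in its cell. At most $2^a\lceil d_a\rceil\le M/4$ marked resets are not crowded at scale $a$. Hence there are at least $ML/4$ pairs of a marked reset and a scale $a$ such that the reset is crowded at scale $a$ and its coupon of scale $a$ is never used up.

Take such a pair, with the reset at step $v$. Its successors in the cell contain at least $d_a/q-2$ full groups. All but the first of these groups begin at least $q$ places later, and so lie strictly after step $v$. At least $d_a/q-3\ge M/(2^{a+4}q)$ checkpoints therefore lie in $(v,v+\ell_a]$. The coupon is held when the weights for these checkpoints are computed.

The prices issued at one reset form a geometric sequence with ratio 2. An example's weight is thus at least half the sum of the prices it still holds from its marked reset. Each of our pairs accounts for checkpoint weight at least
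$$\frac{p_a}2\cdot\frac M{2^{a+4}q}=\frac M{32KLq}.$$
Summing over the pairs gives $M^2/(128Kq)\le MW/q$. Therefore $M\le128KW$. ∎

Together with Theorem 1, these lemmas determine the power of fixed votes.

**Theorem 2.** *Under Assumption 1, Algorithm 1 uses $O(\gamma^{-2}\ln(1/\delta))$ weak learners and makes $O(\delta T+KW)$ mistakes. Consequently,*
$$M^*(T)=\Theta\left(\min\left\{T,\ W^{3/4}(T/\Gamma)^{1/4},\ W/\sqrt\Gamma\right\}\right).$$

*Proof.* The first claim follows from Lemmas 6 and 7. Let $B$ be the displayed minimum. If $B>T/2$, the upper bound is trivial. Otherwise take $\delta=B/T$. Either $B=W/\sqrt\Gamma$, or $B^4=W^3T/\Gamma$ and hence $B=W(\delta\Gamma)^{-1/3}$. In both cases $KW\le B$. ∎

For $\delta<1$, the inequality $B/T\le\delta$ is equivalent to $T\ge KW/\delta$. This gives the sample complexity.

**Corollary 1.** *For $\delta$ below an absolute constant, $\Theta(KW/\delta)$ examples are necessary and sufficient for a fixed-vote booster to guarantee error rate $\delta$.*

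### 4.2. Votes That Stop Early

A linear vote must count every learner, even on examples for which that learner has weight zero. We now let groups of learners stop voting, in the manner of a sequential test (Wald, 1945). Each group attains a constant advantage, and a second level boosts the groups. Such two-level compositions were used for hard-core sets by Klivans & Servedio (2003).

A group consists of $\lceil4/\gamma^2\rceil$ learners. On input $x$, start with $X^{+1}=X^{-1}=1$ and read the learners in order. After reading $h(x)$, update
$$X^y\leftarrow X^y\bigl(1+\gamma(\gamma-yh(x))\bigr),\qquad y=\pm1.$$
Stop as soon as some $X^y\ge4$ and output $-y$. Output $0$ if both reach 4 together. Each update multiplies $X^{+1}X^{-1}$ by at least $(1+\gamma^2)^2-\gamma^2\ge2^{\gamma^2}$. Thus the group always stops, and until it does, both numbers lie in $(1/4,4)$.

Suppose that the group receives example $t$ with weight $v_t\in[0,1]$. A learner that was read receives weight $v_tX^{y_t}/4$, using the value just before its own update. The other learners receive weight zero. Let $\bar m_t$ be $y_t$ times the group's output.

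**Lemma 8.** $\sum_tv_t\bar m_t\ge|v|/2-32W$.

*Proof.* Freeze $X^{y_t}$ when the group stops on example $t$. Learner $i$ changes $\sum_tv_tX_t^{y_t}$ by $4\gamma\sum_tw_t^{(i)}(\gamma-m_t^{(i)})$, which is nonpositive if $i$ is warm.

Consider the moment just before the first cold learner, or the end if there is none. The sum is then at most $|v|$. Examples that have stopped with $\bar m_t\ne1$ have $X^{y_t}\ge4$, so their $v$-weight is at most $|v|/4$. Each example that has not stopped gives the cold learner weight at least $v_t/16$, so these examples have $v$-weight at most $16W$. All other examples have $\bar m_t=1$. ∎

Now use $J=\lceil64\ln(1/\delta)\rceil$ groups and predict the sign of the sum of their outputs. For each example, start at $z=8\ln(1/\delta)$. Give each group in turn the weight $\phi_{1/2}(z)$, and then add $\bar m_t-1/4$ to $z$. All the resulting weights are memoryless.

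**Theorem 3.** *Under Assumption 1, for $\delta\in(0,1/2]$, this deterministic algorithm uses $O(\gamma^{-2}\ln(1/\delta))$ weak learners and makes at most $\delta T+256W$ mistakes.*

*Proof.* By Lemmas 4 and 8, the final sum of $\Phi_{1/2}(z)$ over the examples is at most $8\delta T+32WJ$. A mistake ends with $z\le8\ln(1/\delta)-J/4\le-J/8$, so it contributes at least $8+J/8$. ∎

The term of order $W$ is unavoidable for every booster. Indeed, the first $\lfloor W/4\rfloor$ labels may be random while all learners give constant answers.

## 5. Comparison

Table 1 lists the guarantees under Assumption 1. All the algorithms in it have memoryless weights. The entry for Online BBM comes from substituting (2) into the analysis of Beygelzimer et al. (2015), which then gives $\delta T+O(W\sqrt N)$ mistakes.

*Table 1. Resources for error rate $O(\delta)$, with $K$ as in (1).*

| Booster | Combination rule | Weak learners | Examples |
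|---|---|---|---|
| OSBoost with experts | learned vote | $O(1/(\delta\gamma^2))$ | $\tilde O(W/\delta)$ |
| Online BBM | uniform vote | $O(\gamma^{-2}\ln(1/\delta))$ | $O(W\sqrt{\ln(1/\delta)}/(\delta\gamma))$ |
| Algorithm 1 | uniform vote | $O(\gamma^{-2}\ln(1/\delta))$ | $O(KW/\delta)$ |
| Any fixed-vote booster | any fixed vote | any number | $\Omega(KW/\delta)$ |
| Section 4.2 | stopped votes | $O(\gamma^{-2}\ln(1/\delta))$ | $O(W/\delta)$ |

Beygelzimer et al. obtain $\tilde O(1/(\delta\gamma^2))$ examples for Online BBM when the weak learners have excess loss $O(1/\gamma)$, as those derived from gradient descent do. Such learners satisfy Assumption 1 with $W=O(1/\gamma^2)$. Theorem 1 shows that the threshold assumption alone is polynomially less useful to a fixed-vote booster.

## 6. Conclusion

We have determined, up to constant factors, how well a fixed vote can do with memoryless weights under the assumption of Chen et al. (2012). No choice of weights, voting coefficients or ensemble size lets their learned vote be replaced by a fixed one without a polynomial loss in $1/\gamma$. Votes that stop early avoid this loss, and they need exponentially fewer weak learners than OSBoost's guarantee as a function of $1/\delta$.

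The lower bound concerns worst-case weak learners and deterministic memoryless weights. We have not determined the optimal rate for a fixed vote when the weights may be randomized or may depend on earlier examples.
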